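\documentclass[11pt,letterpaper]{amsart}
\usepackage{amsmath,amssymb}
\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\PP{\mathbb{P}}
\newcommand\la{\lambda}
\newcommand\La{\Lambda}
\newcommand\eps{\varepsilon}
\newcommand\one{\mathbf{1}}
\newcommand\cL{\mathcal{L}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\title[Liquidation with switching liquidity]{Liquidation in Limit Order Books with
Switching Liquidity: Worst-Case Error of the Fluid Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the sale of $n$ lots through limit orders, on a discounted infinite
horizon, when the order book is modulated by an observed Markov chain with $m$
states. If no order fills beyond a spread $\bar s$, the fluid limit overstates
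the revenue by at most $\frac12\bar s\sqrt m$ times the lot size, whatever the
depth functions, switching rates and discount rate. The worst case has exact
order $\sqrt{\min(m,n)}$. For general books and $m\le n$ the relative error is
$O(\sqrt m\log(2n/m)/n)$. We construct cyclic markets, depending on $m$ and $n$,
that attain this bound up to a factor $O(\sqrt{\log 2m})$. If the Hamiltonians
are only required to be monotone, the same construction attains it up to an
absolute constant.
\end{abstract}

\maketitle

\section{Introduction}

An investor who sells through limit orders trades the price of a fill against the
time she must wait for it. Building on \cite{AS}, Bayraktar and Ludkovski
\cite{BL} formulated this as a problem of intensity control. They proved by
viscosity methods that the value converges to a fluid limit as the lot size
shrinks. They also let the book switch between an active and a slow regime, and
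solved the resulting fluid equations for power-law books. Their convergence
theorem gives no rate, and the accuracy of the fluid equations under switching is
not examined.

We ask how strong a quantitative version of these results can be. Two examples
pull in opposite directions. For the power-law books of \cite{BL}, switching has
no effect on the relative error (Section~\ref{sec:power}). On the other hand, a
long chain of regimes can imitate a deadline, and a deadline can cost order
$\sqrt n$ out of $n$ lots. We show that the error can be bounded in terms of $n$
and the \emph{number} of regimes alone, and we construct markets that show how
large it can be.

The closest estimates come from dynamic pricing. On a finite horizon, Gallego and
van Ryzin \cite{GvR} obtained a relative error $O(n^{-1/2})$, and Alaei \cite{Al}
obtained the same order for independent, non-identical buyers. For smooth,
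strongly concave revenue functions the gap is logarithmic \cite{Ja,WW}, with
constants that depend on the demand curve. The bounds of \cite{PZ} for controlled
birth-and-death processes also depend on the coefficients. For Markov-dependent
demand on networks, \cite{Ji} gives a constant-factor guarantee and \cite{LRT}
gives the order $n^{-1/2}$ up to a logarithm, both against linear programming
benchmarks. We know of no earlier estimate that improves on $n^{-1/2}$ uniformly
over all markets with a given number of regimes.

Let $M$ be an observed Markov chain on $\{0,\dots,m-1\}$ with generator $Q$, and
let $r>0$ be the discount rate. Regime $i$ has a nonincreasing depth function
$\La_i:(0,\infty)\to[0,\infty)$ with $\sup_{s\ge1}s\La_i(s)<\infty$. We call
$(Q,r,\La)$ a \emph{market}. A strategy is a predictable process $(s_t)$ whose
quotes lie in a compact subset of $(0,\infty)$; the investor may also post no
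quote. Lots of size $\Delta$ are filled with intensity $\La_{M_t}(s_t)/\Delta$,
and with $\tau$ the time at which the inventory $X$ reaches zero,
\[
V_i^\Delta(x)=\sup_{(s_t)}\E\Big[\int_0^\tau e^{-rt}s_t\La_{M_t}(s_t)\,dt\;\Big|\;
X_0=x,\ M_0=i\Big].
\]
The fluid value $v_i(x)$ is the same supremum for $dX_t=-\La_{M_t}(s_t)\,dt$.
Dividing $x$ and $\La$ by $\Delta$ divides both values by $\Delta$, so in all
proofs we take $\Delta=1$ and write $V=V^1$. Put $B=rI-Q$ and
\begin{equation}\label{eq:H}
H_i(p)=\sup_{s>0}\La_i(s)(s-p)^+ ,
\end{equation}
and let $H$ act on vectors coordinatewise. The dynamic programming equations are
\begin{equation}\label{eq:hjb}
BV(l)=H\big(V(l)-V(l-1)\big),\qquad Bv(x)=H(v'(x)),\qquad V(0)=v(0)=0 .
\end{equation}
We measure the worst relative error by
\[
\cL(n,m)=\sup\log\frac{v_i(n)}{V_i(n)},
\]
where the supremum is over all markets with $m$ regimes and all $i$ with
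$v_i(n)>0$.

Section~\ref{sec:bounded} treats books with bounded spreads, where the worst
additive error has exact order $\sqrt{m\wedge n}$ (Theorem~\ref{thm:bounded}).
Section~\ref{sec:general} bounds $\cL$ from above, and Section~\ref{sec:cyclic}
contains our main example. Together they give absolute constants $c_0,C>0$ such
that, for $1\le m\le n$,
\begin{equation}\label{eq:main}
\frac{c_0}{n}\sqrt{m\,\log\frac{2n}{m}\cdot\frac{\log 2n}{\log 2m}}
\;\le\;\cL(n,m)\;\le\;\frac{C\sqrt m}{n}\log\frac{2n}{m}.
\end{equation}
For $m\ge n$ the order is $n^{-1/2}$. The two sides of \eqref{eq:main} differ by
a factor $O(\sqrt{\log2m})$, which we have not removed. The upper bound is of the
exact order if $H$ is only assumed monotone. Section~\ref{sec:discussion} shows
that the coefficient of $(\log n)/n$ can grow with $m$ only when regimes recur.

\section{Order Books with Bounded Spreads}\label{sec:bounded}

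\begin{thm}\label{thm:bounded}
Suppose that every $\La_i$ vanishes on $(\bar s,\infty)$. Then for $x=n\Delta$
and every regime $i$,
\[
0\le v_i(x)-V_i^\Delta(x)\le\bar s\Delta\min\big\{\tfrac12\sqrt m,\ 3\sqrt n\big\}.
\]
Conversely, for all $m,n\ge1$ and $\Delta>0$ there is a market with
$\La_i(s)=\la_i1_{\{s\le\bar s\}}$ in which
$v_0(x)-V_0^\Delta(x)\ge\frac1{14}\bar s\Delta\sqrt{m\wedge n}$.
\end{thm}

\begin{rem}
The first equation in \eqref{eq:hjb} is the implicit Euler scheme for the second,
and $\sqrt n$ is the order familiar from Crandall and Liggett \cite{CL}. The new
part is the bound $\frac12\sqrt m$. It requires no smoothness of the books and no
bound on any rate. The order $\sqrt m$ is suggested by two known facts. The
Erlang law is the least variable absorption time on $m$ states \cite{AlS}, and in
a reversible chain a hitting time takes a given large value $t$ with probability
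$O(\sqrt m/t)$ \cite{NPZ}. Neither result is used below.
\end{rem}

\subsection{An Erlang Deadline}
Throughout, $\Pi$ is a unit-rate Poisson process, $\Gamma_l$ is its $l$-th
arrival time, and $\tilde\Gamma_l$ is an independent copy of $\Gamma_l$.
Inequalities between vectors or matrices are entrywise.

\begin{lemma}\label{lem:erlang}
Let $Y=(n/m)\tilde\Gamma_m$. Then
\[
\gamma(n,m):=\E[n\wedge Y]-\E[n\wedge\Pi(Y)]
=\E[n\wedge Y]-\E[\Gamma_n\wedge Y]>\tfrac1{14}\sqrt{m\wedge n}.
\]
\end{lemma}

\begin{proof}
The two expressions agree by optional stopping. Put $\theta_k=k^ke^{-k}/k!$.
Integration gives $\E(n-Y)^+=n\theta_m$. With $\rho=n/(n+m)$, the probabilities
$P_j=\PP(\Pi(Y)=j)=\binom{m+j-1}{j}\rho^j(1-\rho)^m$ satisfy
$(j+1)P_{j+1}-jP_j=(1-\rho)(n-j)P_j$. Summing over $j<n$,
\[
\E(n-\Pi(Y))^+=\frac{nP_n}{1-\rho}=\frac{n\theta_m\theta_n}{\theta_{n+m}},
\qquad\text{so}\qquad
\gamma(n,m)=n\theta_m\Big(\frac{\theta_n}{\theta_{n+m}}-1\Big).
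\]
The trapezoid rule gives
\begin{equation}\label{eq:trap}
\log(1+1/t)\le\tfrac12\big(\tfrac1t+\tfrac1{t+1}\big),\qquad t>0 .
\end{equation}
Hence $\log(\theta_k/\theta_{k+1})=1-k\log(1+1/k)\ge1/(2k+2)$, and
$\theta_n/\theta_{n+m}\ge\sqrt{1+m/(n+1)}$. Finally, $\theta_m\ge1/(e\sqrt m)$
and $\sqrt{1+t}-1\ge(\sqrt2-1)(t\wedge\sqrt t)$. These give
$\gamma(n,m)\ge\frac{\sqrt2-1}{2e}\sqrt{m\wedge n}$.
\end{proof}

\subsection{Interpolating Between Lots and Fluid}
We call $(B,H)$ a \emph{monotone system} if:
\begin{itemize}
\item $B$ is an invertible $m\times m$ matrix with nonpositive off-diagonal
entries and $B\one\ge0$;
\item the difference quotients of each $H_i:\R\to\R$ lie between two negative
constants;
\item the vector $a$ with $H(a)=0$ satisfies $a>0$ and $Ba\ge0$.
\end{itemize}
Convexity of $H$ is not required. For $\eps\ge0$ and a positive diagonal matrix
$L$, diagonal dominance gives $(L+\eps B)^{-1}\ge0$.

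For $\eps\in[0,1]$ and $u\in\R^m$, let $G_\eps(u)$ be the solution $p$ of
$H(p)=B(u+\eps p)$. It is the fixed point of $p\mapsto p+h(H(p)-\eps Bp-Bu)$,
which is a contraction in the maximum norm for small $h>0$. Thus $G_\eps$ is well
defined, Lipschitz in $u$, and stable under uniformly small changes of $H$.
Define
\[
u_\eps'=G_\eps(u_\eps),\quad u_\eps(0)=0,\qquad
V(l)=V(l-1)+G_1(V(l-1)),\quad V(0)=0 .
\]
Then $V$ and $v=u_0$ solve \eqref{eq:hjb}, and we call them the values of the
system. The equation for $u_\eps$ is the classical Yosida approximation of the
fluid equation.

Put $d(0)=a$ and $d(l)=V(l)-V(l-1)$. Subtracting consecutive equations in
\eqref{eq:hjb} gives
\begin{equation}\label{eq:rec}
L_l\big(d(l-1)-d(l)\big)=Bd(l),
\end{equation}
where $L_l$ is a positive diagonal matrix of difference quotients of $-H$.
Therefore $d(l)=(L_l+B)^{-1}L_ld(l-1)$ and $d(l-1)-d(l)=(L_l+B)^{-1}Bd(l-1)$. By
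induction,
\begin{equation}\label{eq:dmono}
0<d(l)\le d(l-1),\qquad Bd(l)\ge0 .
\end{equation}

\begin{lemma}\label{lem:interp}
Let $(B,H)$ be a monotone system with $H\in C^1$. Write $p=u_\eps'$,
$L=\operatorname{diag}(-H_i'(p_i))$ and $A=-(L+\eps B)^{-1}B$.
\begin{enumerate}
\item $I+\eps A\ge0$, and $Ag\le0$ whenever $Bg\ge0$.
\item $p'=Ap\le0$, $0<p\le a$ and $Bp\ge0$.
\item $u_1(n)\le V(n)\le u_0(n)$ for every integer $n\ge0$.
\item Fix a regime $o$. Let the row vector $w$ solve $w'=-wA$ on $[0,n]$, with
$w(n)$ the $o$-th unit vector. Then
\[
-\partial_\eps u_{\eps,o}(n)=\int_0^n\sum_iw_i|p_i'|\,dx .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (1) follows from $I+\eps A=(L+\eps B)^{-1}L$ and $(L+\eps B)^{-1}\ge0$.
Implicit differentiation gives $\partial_uG_\eps=A$ and $\partial_\eps G_\eps=Ap$.
In particular $p'=Ap$.

At $x=0$ we have $\bar L(a-p)=\eps Bp$ for some positive diagonal $\bar L$. Hence
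\[
p(0)=(\bar L+\eps B)^{-1}\bar La>0,\qquad
Bp(0)=\bar L(\bar L+\eps B)^{-1}Ba\ge0,
\]
and so $p(0)\le a$. The vector $q=Bp$ solves $q'=-B(L+\eps B)^{-1}q$. The matrix
here equals $(L(L+\eps B)^{-1}-I)/\eps$ for $\eps>0$ and $-BL^{-1}$ for $\eps=0$.
Like $A$, it has nonnegative off-diagonal entries. Thus $q\ge0$ and $p>0$ for all
$x$, and (1) gives $p'\le0$.

The map $\mathcal T=I+G_1$ preserves order, because its Jacobian $(L+B)^{-1}L$ is
nonnegative. Concavity of $u_1$ and $u_0$ gives
\[
u_1(l)\le u_1(l-1)+u_1'(l-1)=\mathcal Tu_1(l-1),\qquad
u_0(l)=\mathcal T\big(u_0(l)-u_0'(l)\big)\ge\mathcal Tu_0(l-1).
\]
Since $V(l)=\mathcal TV(l-1)$, part (3) follows by induction. Finally,
$\xi=\partial_\eps u_\eps$ solves $\xi'=A\xi+p'$ with $\xi(0)=0$. So
$(w\xi)'=wp'$, which proves (4).
\end{proof}

\begin{rem}\label{rem:reduce}
It suffices to prove our upper bounds for $C^1$ monotone systems. Other monotone
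systems are reached by mollifying $H$ and subtracting a constant to keep $a$
fixed. In particular, they too have $v$ concave, $0\le v'\le a$ and $V\le v$.

Next take a market whose $\La_i$ are bounded and vanish beyond $\bar s$. Let
$(rI-Q,\tilde H)$ be a monotone system with $\tilde H_i$ within $\eta$ of
\eqref{eq:H} on $[0,a_i]$. Its values have slopes in $[0,a_i]$, so they solve the
market's equations \eqref{eq:hjb} with residual at most $\eta$. The usual
verification argument shows that they are within $\eta/r$ of the market's values:
apply Dynkin's formula to an arbitrary strategy, and then to a piecewise constant
feedback that nearly attains \eqref{eq:H}. The choice
$\tilde H_i(p)=H_i(p)+\eta(1-p/\bar s)$ has $a=\bar s\one$, and we let
$\eta\to0$.

Finally, the values of a general market are the increasing limits, as
$S\to\infty$, of those for the books $\La_i(s\vee S^{-1})1_{\{s\le S\}}$.
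\end{rem}

\subsection{A Collision Estimate}
Using $w_i\le1$ in Lemma~\ref{lem:interp}(4) would give an error linear in $m$.
To do better, view $w$ as the law of a killed Markov chain along which $p$ is a
martingale, and run two independent copies. Whenever they occupy the same state,
the minimum of the two martingales loses expectation. This is a finite-state
counterpart of Tanaka's formula.

\begin{lemma}\label{lem:key}
Let $\eps>0$, and let $A$ be continuous on $[0,n]$ with $I+\eps A\ge0$ and
$A\one\le0$. Suppose that $z\ge0$ and $z'=Az\le0$. Let $w'=-wA$ with $w(n)$ the
$o$-th unit vector, and put $\zeta=z_o(n)$. Then $w\ge0$, $w\one\le1$ and
$wz\equiv\zeta$. For every $c>0$,
\begin{align}
\int_0^n\sum_iw_i^2|z_i'|\,dx&\le\zeta,\label{eq:k1}\\
\int_0^n\sum_iw_i^2|z_i'|1_{\{z_i>c\}}\,dx&\le\zeta^2/c,\label{eq:k2}\\
\int_0^n\sum_iw_i|z_i'|^21_{\{z_i\le c\}}\,dx&\le2c\zeta/\eps .\label{eq:k3}
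\end{align}
If $z\le\one$, the right side of \eqref{eq:k1} can be replaced by
$\zeta(1-\zeta)$.
\end{lemma}

\begin{proof}
The first assertions hold because $A$ generates a killed Markov chain and
$(wz)'=0$. Let $F(y,\tilde y)=\min\{y,\tilde y,y\tilde y/c\}$ on $\R_+^2$. This
function is Lipschitz, concave in each variable, and zero on the axes. Put
\[
\Psi(x)=\sum_{i,j}w_i(x)w_j(x)F(z_i(x),z_j(x)).
\]
Fix $x$. For small $h>0$ the matrix $P=I+hA(x)$ is substochastic. Let $Y_i$ equal
$z_k(x)$ with probability $P_{ik}$, and $0$ with the remaining probability. Let
$(\tilde Y_i)$ be an independent copy. Since $z(x+h)=Pz(x)+o(h)$ and
$w(x)=w(x+h)P+o(h)$,
\[
\Psi(x+h)-\Psi(x)=\sum_{i,j}w_i(x+h)w_j(x+h)
\big[F(\E Y_i,\E\tilde Y_j)-\E F(Y_i,\tilde Y_j)\big]+o(h).
\]
Every bracket is nonnegative, by Jensen's inequality in each variable. If $i=j$
and $z_i>c$, then $F(\E Y_i,\E\tilde Y_i)=\E Y_i$ for small $h$. That bracket is
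then at least
\[
\E Y_i-\E[Y_i\wedge\tilde Y_i]=\E(Y_i-\tilde Y_i)^+
\ge P_{ii}(z_i-\E\tilde Y_i)=h|z_i'|+o(h).
\]
Thus the Lipschitz function $\Psi$ satisfies
$\Psi'\ge\sum_iw_i^2|z_i'|1_{\{z_i>c\}}$ almost everywhere. As $\Psi(0)\ge0$ and
$\Psi(n)\le\zeta^2/c$, we obtain \eqref{eq:k2}. The same argument with
$F(y,\tilde y)=y\wedge\tilde y$ gives \eqref{eq:k1}. In that case $z\le\one$
implies $\Psi(0)\ge(wz)^2=\zeta^2$, which gives the last assertion.

For \eqref{eq:k3}, apply the concave function $f(y)=c^2-((c-y)^+)^2$
coordinatewise. Since $f(0)=0$ and $I+\eps A$ is substochastic,
$(I+\eps A)f(z)\le f(z+\eps z')$. Therefore
\[
(wf(z))'\ge\frac1\eps\sum_iw_i\big[f(z_i)+\eps z_i'f'(z_i)-f(z_i+\eps z_i')\big].
\]
Each bracket is nonnegative, and it equals $\eps^2|z_i'|^2$ when $z_i\le c$. Now
integrate and use $f(\zeta)\le2c\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
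By Remark~\ref{rem:reduce}, consider a $C^1$ monotone system with $a=\bar s\one$.
Lemma~\ref{lem:key} applies to $z=p/\bar s\le\one$. Let
$R=\int_0^n\sum_iw_i|z_i'|\,dx$. Each $z_i$ is monotone, so
$\int_0^n\sum_i|z_i'|\,dx\le m$. The Cauchy--Schwarz inequality gives
\[
R^2\le m\int_0^n\sum_iw_i^2|z_i'|\,dx\le\frac m4,\qquad
R^2\le n\int_0^n\sum_iw_i|z_i'|^2\,dx\le\frac{2n}\eps .
\]
By Lemma~\ref{lem:interp}, $0\le v_o(n)-V_o(n)\le\bar s\int_0^1R\,d\eps$. This
proves the upper bound.

For the converse take $\bar s=1$. Let $M$ move from $i$ to $i+1$ at rate $1$,
with $m-1$ absorbing. Set $\la_i=n/m$ for $i<m-1$ and $\la_{m-1}=rn/m$. It is
optimal to quote $1$ at all times. View discounting as an independent exponential
deadline $T$ and put $Y=\int_0^T\la_{M_t}\,dt$. Then $v_0(n)=\E[n\wedge Y]$ and
$V_0(n)=\E[n\wedge\Pi(Y)]$. As $r\to0$, $Y$ converges in law to
$(n/m)\tilde\Gamma_m$. Lemma~\ref{lem:erlang} gives the claim for small $r$.
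\end{proof}

\section{General Order Books}\label{sec:general}

When spreads are unbounded, the marginal value of inventory passes through many
orders of magnitude. We estimate the error on each of them separately.

\begin{thm}\label{thm:upper}
Let $m_*=m\wedge n$. In every market and every monotone system with $m$ regimes,
\[
V(n)\le v(n)\le
\exp\Big\{\frac{\sqrt{m_*}}{n}\Big(17+\log_2\frac n{m_*}\Big)\Big\}V(n).
\]
\end{thm}

\begin{proof}
Take a $C^1$ monotone system, and fix $o$ and $\eps\in(0,1]$. The vector
$g=u_\eps(n)$ is positive, and $Bg=\int_0^nBp\,dx\ge0$. Put $z_i=p_i/g_i$.
Replace $A_{ij}$ by $A_{ij}g_j/g_i$ and $w_i$ by $w_ig_i/g_o$. By
Lemma~\ref{lem:interp}, the hypotheses of Lemma~\ref{lem:key} hold, and
\begin{equation}\label{eq:R}
\log\frac{v_o(n)}{V_o(n)}\le\int_0^1R\,d\eps,\qquad
R=-\partial_\eps\log u_{\eps,o}(n)=\int_0^n\sum_iw_i|z_i'|\,dx .
\end{equation}
Concavity gives $xp(x)\le u_\eps(x)\le g$. Hence
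\begin{equation}\label{eq:z}
z_i(x)\le1/x,\qquad\zeta\le1/n .
\end{equation}

Let $t_j=2^j/n$ for $j\ge0$. Let $R_j$ be the part of $R$ where
$t_j<z_i\le2t_j$, and $R_-$ the part where $z_i\le1/n$. The monotone function
$z_i$ has variation at most $t_j$ on the first set and $1/n$ on the second. So
Cauchy--Schwarz with \eqref{eq:k1} and \eqref{eq:k2} gives
\begin{equation}\label{eq:low}
R_-\le\sqrt{\zeta m/n}\le\frac{\sqrt m}n,\qquad
R_j\le\sqrt{(\zeta^2/t_j)\,mt_j}\le\frac{\sqrt m}n .
\end{equation}
Next, $\sum_iw_i1_{\{z_i>t_j\}}$ is at most $\zeta/t_j$, and by \eqref{eq:z} it
vanishes for $x\ge1/t_j$. So Cauchy--Schwarz with \eqref{eq:k3} gives
\begin{equation}\label{eq:high}
R_-\le\sqrt{\frac2{n\eps}},\qquad
R_j\le\sqrt{\frac{4t_j\zeta}\eps\cdot\frac\zeta{t_j^2}}
\le\frac2{n\sqrt{\eps t_j}} .
\end{equation}
If $m\le n$, use \eqref{eq:high} for the $j$ with $t_j\ge1/m$, and \eqref{eq:low}
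for all other terms. Since $2\sum_{j\ge0}2^{-j/2}<7$,
\[
R\le\frac{\sqrt m}n\Big(2+\log_2\frac nm+\frac7{\sqrt\eps}\Big).
\]
If $m>n$, then \eqref{eq:high} alone gives $R\le(\sqrt2+7)/\sqrt{n\eps}$.
Integrating over $\eps$ completes the proof.
\end{proof}

\section{Cyclic Market Liquidity}\label{sec:cyclic}

The Erlang deadline uses up $m$ regimes to cause a single loss of order $\sqrt m$
lots. One might therefore hope to replace the product $\sqrt m\log n$ in
Theorem~\ref{thm:upper} by a sum. This is impossible, because a cycle can reuse
the same regimes at many scales of inventory. Let $\cL^{\rm mon}(n,m)$ be defined
like $\cL(n,m)$, with monotone systems in place of markets. By
Remark~\ref{rem:reduce}, $\cL\le\cL^{\rm mon}$.

\begin{thm}\label{thm:lower}
There is an absolute constant $c_0>0$ such that, for $1\le m\le n$,
\[
\cL(n,m)\ge\frac{c_0}n\sqrt{m\,\log\frac{2n}m\cdot\frac{\log2n}{\log2m}},
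\qquad
\cL^{\rm mon}(n,m)\ge\frac{c_0\sqrt m}n\log\frac{2n}m .
\]
For $m\ge n$ both quantities are at least $1/(14\sqrt n)$.
\end{thm}

\begin{rem}
Theorems~\ref{thm:upper} and~\ref{thm:lower} determine $\cL^{\rm mon}$ up to
absolute constants for all $m$ and $n$. For markets they give
\[
c_0\sqrt{\frac m{\log2m}}\le\liminf_{n\to\infty}\frac{n\cL(n,m)}{\log n}
\le\limsup_{n\to\infty}\frac{n\cL(n,m)}{\log n}\le\frac{\sqrt m}{\log2}.
\]
In particular, no estimate $\cL(n,m)\le(f(m)+C\log n)/n$ holds, whatever the
function $f$ and the constant $C$.
\end{rem}

\subsection{The Construction}
Extend every vector $u\in\R^m$ to all indices $j\ge0$ by $u_{j+m}=u_j/2$, and set
\[
(Bu)_i=u_i-u_{i+1},\qquad a=(1,\tfrac12,\dots,\tfrac12),\qquad\beta=2^{-1/m}.
\]
Thus the regimes form a cycle, and each turn is discounted by one half. We
prescribe the optimal trading rates $L_l$ first and read off $H$ afterwards.

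Fix integers $1\le N\le m$, $b\ge2$ and $J\ge1$, and put $k=Nm+1$. For an integer
$\la\ge1$ let $K=16m\la$ and $\mu=16K$. A \emph{block with base rate $\la$}
consists of two stages:
\begin{itemize}
\item $k\la$ consecutive values of $l$ with $L_l=\la I$;
\item then $20\mu$ values of $l$ with
$L_l=\operatorname{diag}(\mu,\la,\dots,\la)$.
\end{itemize}
In the first stage, $N$ turns of the cycle act as an Erlang deadline. In the
second, regime $0$ sells quickly down to the inventory at which that deadline is
most costly, much as with the protection levels of revenue management \cite{Li}.

Starting at $l=1$, string together $J$ blocks with base rates
$1,b,\dots,b^{J-1}$. After the last block use
$L_l=\operatorname{diag}(2n,b^{J-1},\dots,b^{J-1})$. Define $d(l)$ by
\eqref{eq:rec} with $d(0)=a$, so that \eqref{eq:dmono} holds, and write
$q(l)=Bd(l)$. Let $H_i$ be the continuous function with $H_i(a_i)=0$ and slope
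$-(L_l)_{ii}$ on $[d_i(l),d_i(l-1)]$, extended to $\R$ with its first and last
slopes. Then $(B,H)$ is a monotone system. Summing \eqref{eq:rec} shows that its
discrete value is $V(l)=d(1)+\dots+d(l)$. The function $H_i$ is convex for every
$i\ge1$.

Let $\Phi_t$ be the flow of $u'=G_0(u)=H^{-1}(Bu)$. This vector field is
Lipschitz, and its $i$-th coordinate is nondecreasing in $u_j$ for $j\ne i$.
Kamke's comparison theorem (see \cite{Sm}) therefore applies: $\Phi_t$ preserves
order, and a continuous, piecewise $C^1$ path $y$ with $By\le H(y')$ satisfies
$y(t)\le\Phi_ty(0)$. Also, $(B,H-BV(l))$ is a monotone system by
\eqref{eq:dmono}. Its fluid value is concave and dominates its discrete value.
With $V$ interpolated linearly, this says that
\begin{equation}\label{eq:flow}
\Phi_tV(l)\ge V(l+t),\qquad l=0,1,\dots,\quad t\ge0 .
\end{equation}

\subsection{The Loss in One Block}
We measure the loss by the inventory that the fluid investor saves while matching
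the discrete value in \emph{every} regime. Losses measured in this way add up
over blocks.

\begin{lemma}\label{lem:block}
Let a block occupy $x_0<l\le x_2$, and suppose that $q_0(x_0)\ge d_0(x_0)/3$. Put
$\sigma=2^{-N}d_0(x_0)$ and $\delta=2^{-10}\sqrt{Nm}$. Then
\[
q_0(x_2)\ge\frac{d_0(x_2)}3,\qquad
\frac{\sigma}{4e^{10}}\le d_0(x_2)\le\frac\sigma8,\qquad
\Phi_{x_2-x_0-\delta}V(x_0)\ge V(x_2).
\]
\end{lemma}

\begin{proof}
Let $x_1=x_0+k\la$. For a stage that starts at $x\in\{x_0,x_1\}$ and has rate
matrix $L$, put $A=-L^{-1}B$ and $W(t)=\int_0^te^{sA}d(x)\,ds$. The function $W$
is concave, because $e^{sA}\ge0$ and $Ad(x)\le0$. Within the stage,
\eqref{eq:rec} and Jensen's inequality give
\begin{equation}\label{eq:stage}
\begin{gathered}
d(x+l)=(I-A)^{-l}d(x)=\E\big[e^{\Gamma_lA}\big]d(x),\\
V(x+l)-V(x)=\E W(\Gamma_l)\le W(l).
\end{gathered}
\end{equation}

\emph{Step 1: marginal values in the first stage.} Since $q\ge0$, the extended
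sequence $d_j$ is nonincreasing in $j$. Hence
$\frac12\beta^jd_0\le d_j\le2\beta^jd_0$. The vector $(\beta^j)$ is an
eigenvector of $B$ with eigenvalue $1-\beta$, and
\[
2^{-N-1}\le\beta^k\le e^{-(1-\beta)k}
\le\Big(1+\frac{1-\beta}\la\Big)^{-k\la}\le(2-\beta)^{-k}\le4\cdot2^{-N}.
\]
The last inequality uses $\beta(2-\beta)=1-(1-\beta)^2\ge e^{-4(1-\beta)^2/3}$
and $k(1-\beta)^2\le2(\log2)^2<1$. It follows that
\begin{equation}\label{eq:first}
\sigma/4\le d_0(x_1)\le8\sigma,\qquad
\big(e^{tA}d(x_0)\big)_0\ge\sigma/4\quad(0\le t\le k\la).
\end{equation}

\emph{Step 2: the gain in the first stage.} Let
$\xi=W(k\la)-\E W(\Gamma_{k\la})\ge0$. We have
\[
W_0'(s)=\E\,d_{\Pi(s/\la)}(x_0)=\sum_{j\ge0}q_j(x_0)\,\PP(\la\tilde\Gamma_{j+1}>s),
\]
so $W_0(t)=\sum_jq_j(x_0)\E[t\wedge\la\tilde\Gamma_{j+1}]$. Every term is concave
in $t$ and so contributes a nonnegative amount to $\xi_0$. Keep only $j=Nm$, for
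which $q_j(x_0)=2^{-N}q_0(x_0)\ge\sigma/3$. By Lemma~\ref{lem:erlang},
\begin{equation}\label{eq:gain}
\xi_0\ge\frac\sigma3\,\gamma(k\la,k)\ge\frac{\sigma\sqrt{Nm}}{42}\ge24\sigma\delta .
\end{equation}

\emph{Step 3: marginal values in the second stage.} Now $A$ generates a walk
around the cycle with mean holding time $\mu$ at $0$ and $\la$ elsewhere. The
walk is killed with probability $\frac12$ on each step from $m-1$ to $0$. From
$i\ge1$, the time $T$ until that step has mean at most $m\la$, so
$\PP(T>K/2)\le\frac18$. A stay at $0$ lasts longer than $K$ with probability at
least $\frac{15}{16}$. Hence
\begin{equation}\label{eq:mix}
(e^{tA})_{00}\ge\tfrac{15}{16}\quad(t\le K),\qquad
(e^{tA})_{i0}\ge\tfrac13\quad(K/2\le t\le K,\ \text{all } i).
\end{equation}
Let $m\ge2$ and $x_1\le x\le x_2-K$. By \eqref{eq:stage},
$d_0(x+K)\ge\E[e^{-\Gamma_K/\mu}]d_0(x)\ge\frac{15}{16}d_0(x)$. Also
$\PP(T>\Gamma_K)\le m\la/(K-1)\le\frac18$. The walk started at $1$ is thus alive
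at time $\Gamma_K$ with probability at most $\frac9{16}$, and
$d_1(x+K)\le\frac9{16}d_0(x)$. Therefore
\[
q_0(l)\ge d_0(l)/3\qquad\text{for } x_1+K\le l\le x_2 .
\]
This also holds for $m=1$, where $q_0=d_0/2$, and it proves the first claim.

For all $l$ we have $q_0(l)\le d_0(l)/2$. In the second stage,
$d_0(l-1)=d_0(l)+q_0(l)/\mu$. Hence
\[
e^{-10}\le\Big(1+\frac1{2\mu}\Big)^{-20\mu}\le\frac{d_0(x_2)}{d_0(x_1)}
\le\Big(1+\frac1{3\mu}\Big)^{-19\mu}\le e^{-6}.
\]
Together with \eqref{eq:first}, this proves the second claim.

\emph{Step 4: a fluid subsolution.} Let $y$ follow $V(x_0)+W(t)$ for time $k\la$,
with the $W$ of the first stage. It arrives at $V(x_1)+\xi$. Let it then follow
$V(x_1)+W(t)+e^{tA}\xi$ for time $K-\delta$, with the $A$ and $W$ of the second
stage. In that stage $W'\le d(x_1)\le8\sigma\one$, and $\delta\le K/2$. By
\eqref{eq:stage}, \eqref{eq:gain} and \eqref{eq:mix}, the endpoint of $y$ is at
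least
\[
V(x_1)+W(K)-8\sigma\delta\one+\tfrac13\xi_0\one\ \ge\ V(x_1+K).
\]

We claim that $By\le H(y')$. In each stage $By=BV(x)+L(d(x)-y')$, and the right
side is the affine piece of $H$ belonging to that stage, evaluated at $y'$. For
$i\ge1$ the claim follows from convexity of $H_i$. The function $H_0$ is convex
on $[d_0(x_2),d_0(x_0)]$, so it suffices to show that
$\sigma/8\le y_0'\le d_0(x_0)$.

In the first stage, $0\le y'\le d_0(x_0)\one$, and $y_0'\ge\sigma/4$ by
\eqref{eq:first}. At the junction only $y_0'$ jumps. Its new value is a convex
combination of its old value and $d_0(x_1)$, with weights $\la/\mu$ and
$1-\la/\mu$, so the same bounds hold. Afterwards $y'$ evolves by the
substochastic matrices $e^{tA}$. This preserves $0\le y'\le d_0(x_0)\one$, and
\eqref{eq:mix} gives $y_0'\ge\sigma/8$. The claim follows.

By comparison, $\Phi_{k\la+K-\delta}V(x_0)\ge V(x_1+K)$. Applying
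\eqref{eq:flow} over the rest of the block finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $C_0=10^9$. In the example of Theorem~\ref{thm:bounded} with $\bar s=1$ we
have $v_0(n)\le n$, so $\cL(n,m)\ge\sqrt{m\wedge n}/(14n)$. This proves all the
assertions when $n<4C_0m$. Assume now that $n\ge4C_0m$, and consider parameters
with
\begin{equation}\label{eq:param}
b\ge C_02^N,\qquad n\ge C_0m4^Nb^{J-1}.
\end{equation}

Since $q_0(0)=d_0(0)/2$, Lemma~\ref{lem:block} applies to each block in turn. Let
the last block end at $x_*$, and put $d_*=d_0(x_*)$. Block $j$ has length at most
$5122Nmb^{j-1}$. Across it, $d_0$ falls by a factor of at most
$\varrho=4e^{10}2^N\le b/2$. Thus
\[
x_*d_*\le V_0(x_*)\le5122Nm\sum_{j=1}^Jb^{j-1}\varrho^{J-j+1}d_*
\le10244Nm\varrho\,b^{J-1}d_*\le nd_* .
\]
Hence $J\delta\le x_*\le n$ and $V_0(n)\le2nd_*$. For $x_*\le l\le2n$ we have
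$d_0(l)\ge(1+\frac1{4n})^{-2n}d_*\ge d_*/2$.

Lemma~\ref{lem:block} and order preservation give $v(x_*-J\delta)\ge V(x_*)$. By
\eqref{eq:flow},
\[
v_0(n)\ge V_0(n+J\delta)\ge V_0(n)+J\delta d_*/2 .
\]
Consequently
\begin{equation}\label{eq:lb}
\log\frac{v_0(n)}{V_0(n)}\ge\log\Big(1+\frac{J\delta}{4n}\Big)
\ge\frac{2^{-13}J\sqrt{Nm}}n .
\end{equation}
For $\cL^{\rm mon}$, take $N=1$, $b=2C_0$ and the largest $J$ allowed by
\eqref{eq:param}. Then $J$ is at least a constant times $\log(2n/m)$, as
required.

For $\cL$, take
\[
b=2C_0m,\qquad
N=\min\Big\{\lfloor\log_22m\rfloor,\ \Big\lfloor\log_4\frac n{C_0m}\Big\rfloor\Big\},
\]
and again the largest $J$ allowed by \eqref{eq:param}. Then $n<b^{J+3}$, so $J$
is at least a constant times $\log2n/\log2m$. Moreover, $N$ is at least a
constant times
\[
\min\Big\{\log2m,\log\frac{2n}m\Big\}\ge\frac{\log2m}{\log2n}\,\log\frac{2n}m .
\]
So \eqref{eq:lb} has the required size.

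It remains to realize this system by a market. Since $b\ge256m$ and the last
$\mu$ is at most $n$, the rates in regime $0$ are nondecreasing, and $H_0$ is
convex as well. The substitution $u_i=\beta^i\hat u_i$ leaves the values in regime
$0$ unchanged. It turns \eqref{eq:hjb} into the equations for $r=1-\beta$, a
chain that moves from $i$ to $i+1\bmod m$ at rate $\beta$, and
$\hat H_i(p)=\beta^{-i}H_i(\beta^ip)$. By convexity, $\hat H_i$ is a finite
maximum $\max_j\rho_{ij}(s_{ij}-p)$ with $\rho_{ij},s_{ij}>0$. Define
\[
\La_i(s)=\max\{\rho_{ij}:s_{ij}\ge s\},\qquad\max\emptyset=0 .
\]
The Hamiltonian \eqref{eq:H} of this book is $\hat H_i^+$, which agrees with
$\hat H_i$ to the left of its zero. By Remark~\ref{rem:reduce} with $\eta=0$, the
market and the system have the same values.
\end{proof}

\section{Discussion and Further Extensions}\label{sec:discussion}

\subsection{Regimes That Do Not Recur}
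If the chain never returns to a regime it has left, the coefficient of
$(\log n)/n$ is at most one for every $m$.

\begin{prop}
Suppose that $Q$ is upper triangular, and put $\ell=2+\log n$. Then
$v(n)\le\exp\{(\ell+\sqrt{2m\ell})/n\}\,V(n)$.
\end{prop}

\begin{proof}
We use the notation of \eqref{eq:R}. The matrix $A$ is now upper triangular.
Since $z+\eps z'\ge0$, the interval $[0,\eps]$ contributes at most $\zeta$ to
$R$. Put $\pi_i=w_iz_i/\zeta$, which is a probability vector. Let
$\kappa_i=-(A\one)_i$, $\rho_{ij}=z_j/z_i$ and $\phi(\rho)=\rho\log\rho-\rho+1$.
Direct computation gives
\begin{align*}
\frac1\zeta\sum_iw_i|z_i'|
&=\sum_i\pi_i\Big[\kappa_i+\sum_{j>i}A_{ij}(1-\rho_{ij})\Big],\\
-\frac d{dx}\sum_i\pi_i\log z_i
&=\sum_i\pi_i\Big[\kappa_i+\sum_{j>i}A_{ij}\phi(\rho_{ij})\Big],\\
-\frac d{dx}\sum_ii\,\pi_i&=\sum_i\pi_i\sum_{j>i}A_{ij}\rho_{ij}(j-i).
\end{align*}
Over $[\eps,n]$, the second line integrates to at most $D=\log(1/(\eps\zeta))$ by
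\eqref{eq:z}, and the third to at most $m$. For all $t,\rho>0$,
\[
1-\rho\le(1+t)\phi(\rho)+\rho/(2t).
\]
Indeed, the right side minus the left, divided by $\rho$, is smallest at
$\rho=t/(1+t)$, where it is nonnegative by \eqref{eq:trap}. Optimizing over $t$
gives $R\le\zeta\big(1+D+\sqrt{2m(1+D)}\big)$. This expression is increasing in
$\zeta\in(0,1/n]$, so we may put $\zeta=1/n$. Then $\int_0^1(1+D)\,d\eps=\ell$,
and Jensen's inequality finishes the proof.
\end{proof}

\subsection{Power-Law Books}\label{sec:power}
Let $\La_i(s)=\la_is^{-\alpha}$ with $\alpha>1$, and put
$\nu=(\alpha-1)/\alpha$. For two regimes, \cite[Section~5.4]{BL} finds the fluid
solution $v_i(x)=c_i^*x^\nu$. Substitution shows that $V_i(l)=c_i^*y_l$ then
solves the discrete equation, where $y_0=0$ and
$y_l=((y_l-y_{l-1})/\nu)^{1-\alpha}$. The ratio $V_i(n)/v_i(n)=y_n/n^\nu$ does
not involve the chain. The dependence on $m$ is therefore invisible in this
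example.

\subsection{The Remaining Factor}
Up to constants, the two sides of \eqref{eq:main} differ by at most
$\sqrt{\min\{\log2m,\log(2n/m)\}}$. They have the same order when $m$ is bounded
or comparable to $n$. In between, we do not know the exact order of $\cL$. Our
construction loses this factor because convexity of $H_0$ forces the base rate to
grow by a factor of order $m$ from one block to the next. By
Theorem~\ref{thm:lower}, any improvement in the order of the upper bound must use
the convexity of $H$.

\end{document}
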